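# The Price of Redundant Sudoku Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demoen and Garcia de la Banda showed that some Sudoku rules are entailed by the others, and observed that solvers slow down without them. We determine the worst-case slowdown on large $N\times N$ boards, up to a constant factor in the exponent. Cost is the length of the shortest exhaustive search that uses branching, propagation of individual constraints and nogood learning, but no new variables. Dropping any nonempty redundant set of `all_different` constraints causes a slowdown of $2^{\Theta(N)}$. So does dropping any one inequality from the binary model. Exempting just one pair of cells from the `all_different` constraints causes a slowdown of $2^{\Theta(\sqrt N)}$. All lower bounds are attained by uniquely solvable puzzles that the full model solves by propagation alone.

## 1 Introduction

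Demoen and Garcia de la Banda (2012) proved that six of the 27 `all_different` constraints of Sudoku, the *big* constraints, can be omitted without changing its solutions. The same holds for 162 of the 810 binary inequalities, the *small* constraints. They also reported that solvers ran about 2000 times slower with a minimal set of big constraints. Could a better search strategy, or a more careful choice of the omitted rules, avoid such a loss? For large boards and the usual kinds of solver, the answer in the worst case is no: every rule, big or small, is worth an exponential factor.

The table gives the full answer. Its bounds are asymptotic in the side $N$ of the board, and concern exhaustive search as formalised in Section 3.

| Full model | What is removed | Worst-case slowdown |
|---|---|---|
| big constraints | any nonempty redundant set | $2^{\Theta(N)}$ |
| small constraints | any one constraint | $2^{\Theta(N)}$ |
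| big constraints | the requirement that one given pair of cells differ | $2^{\Theta(\sqrt N)}$ |

Hard puzzles alone do not give such bounds. We need puzzles that require no search with all the rules, but have an exponentially large dead end once a prescribed rule is taken away.

Sections 2 and 3 fix the terminology and the cost measure. Section 4 proves two constructive lemmas, which give the upper bounds. Section 5 builds the puzzles and proves a negative lemma about them, and Section 6 derives the theorems. Section 7 discusses related work and the limits of the results.

## 2 Terminology

A board of size $n$ has $N=n^2$ digits and $3N$ *regions*: its rows, columns and boxes. A *chute* is a horizontal strip of $n$ boxes (a *band*) or a vertical one (a *stack*). It contains $2n$ regions. A *puzzle* prescribes digits, the *clues*, in some cells. The other cells are *blanks*. Throughout, $n$ is sufficiently large and all implied constants are absolute.

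The model *Big* has one `all_different` constraint per region. The model *Small* has an inequality for every two cells that share a region. A model *is Sudoku* if its solutions are exactly the valid grids. For a small constraint $c$, the model $\mathit{Big}\setminus c$ weakens the constraint of each region containing both cells of $c$. The weakened version is still one global constraint, and requires all other pairs in the region to differ.

Call a region *secured* when every two of its cells are known to differ. The two positive lemmas of Demoen and Garcia de la Banda give the *chute rule*: if all but one of the regions of a chute are secured, so is the last. A subset of *Big* or *Small* is *reducible* if repeated use of this rule secures every region.

*Small* without one constraint is reducible. At most one box and one row or column are unsecured, and some chute contains the box but not that row or column. For big constraints we use the following known fact, whose proof is recalled in Appendix I.

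**Lemma 2.1.** *A subset of Big is Sudoku if and only if it is reducible.*

A digit is *excluded* from a blank if it stands in a filled cell of one of the blank's regions. A *naked single* fills a blank from which all digits but one are excluded. A *hidden single* places a digit in the only blank of a region from which it is not excluded. Propagation in *Big* performs both kinds of *singles*, and propagation in *Small* performs naked singles.

## 3 A Representation of Solver Runs

A *state* gives each cell a set of digits. We identify it with the product of these sets, which is a set of fillings of the board. A constraint *rejects* a state if no member of the state satisfies it.

A *derivation* in a model $M$ is a sequence of states, each of which is

1. rejected by one constraint of $M$, or
2. a single valid grid, or
3. contained in the union of two earlier states.

The *cost* $\mathrm{cost}_M(P)$ of a puzzle $P$ is the length of a shortest derivation ending with the state that fixes just the clues of $P$. Such a derivation exhibits the solutions and shows that there are no others.

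Branching on the domain of a cell is an instance of rule 3. A propagator may remove digit $d$ from cell $x$ when its constraint rejects the current state restricted to $x=d$, and this takes two steps. A nogood is a state, an explanation supplied by a propagator is an instance of rule 1, and resolving two nogoods is an instance of rule 3. Hence, up to a polynomial factor, the cost bounds from below the work of any exhaustive solver built from these operations, whatever its heuristics and restarts.

Adding constraints never raises the cost. A puzzle solved by propagation alone has a unique solution and cost $O(N^3)$.

If $M$ is Sudoku and was obtained by weakening the full model $F\in\{\mathit{Big},\mathit{Small}\}$, its *slowdown* is

$$\sigma(M)=\max_P\ \mathrm{cost}_M(P)/\mathrm{cost}_F(P).$$

## 4 Two Constructive Lemmas

We associate three kinds of states with a region. Cells that are not mentioned are unrestricted.

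- A *pair state* gives two of its cells the same digit.
- A *Hall state* $H(X,Z)$ confines a set $X$ of its cells to a set $Z$ of $|X|-1$ digits.
- A *gap state* bans one digit from the whole region. It is a special Hall state.

By Hall's theorem, every state rejected by a big constraint is empty or lies in a Hall state. Every state rejected by a small constraint is empty or lies in a pair state.

The following step recurs. Let $Q$ be a state, $X$ a set of cells and $d$ a digit. Suppose that $Q$ with $d$ banned from $X$ lies in a derived state, and that so does $Q$ restricted to $x=d$, for each $x\in X$. Then $Q$ follows in $|X|+1$ steps, by lifting the ban one cell at a time. We call this *restoring $d$ on $X$*.

**Lemma 4.1.** *From the pair states of a region, all its Hall states can be derived in $O(N^24^N)$ steps.*

*Proof.* There are at most $4^N$ Hall states, and we derive them in order of $|X|$. For $|X|=1$ the state is empty. Otherwise fix $x\in X$. For each $d\in Z$, the restriction of $H(X,Z)$ to $x=d$ follows from $H(X-x,Z-d)$ and the pair states, by restoring $d$ on $X-x$. Now take the union over $d$. ∎

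**Lemma 4.2.** *From the pair and gap states of all but one of the regions of a chute, those of the last region $U$ can be derived in $2^nN^{O(1)}$ steps.*

*Proof.* Fix a digit $d$. Let $X_1,\dots,X_a$ be disjoint regions whose gap states are available, and $Y_1,\dots,Y_{a-1}$ disjoint regions whose pair states are available. We first derive the state that bans $d$ from $\bigcup X_i\setminus\bigcup Y_j$, using the standard subset recursion for the pigeonhole principle.

For $I\subseteq\{1,\dots,a-1\}$ with $|I|=i$, let $Q(I)$ say that, within $X_{i+1}\cup\dots\cup X_a$, the digit $d$ may occur only in the regions $Y_j$ with $j\notin I$. For $i=a-1$ this is a gap state.

For smaller $i$, take $j\notin I$ and $x\in X_{i+1}\cap Y_j$. The restriction of $Q(I)$ to $x=d$ follows from $Q(I\cup\{j\})$ and pair states, by restoring $d$ on $Y_j-x$. From these restrictions and the gap state of $X_{i+1}$ we obtain $Q(I)$, by restoring $d$ on $X_{i+1}$. Thus we reach the required state $Q(\emptyset)$ in $2^aN^{O(1)}$ steps.

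The chute has $n-1$ regions parallel to $U$ and $n$ regions crossing it. Taking the crossing regions as the $X_i$ and the parallel ones as the $Y_j$ gives the gap state of $U$.

Consider a pair state $x=y=d$ of $U$. If $x$ and $y$ share a crossing region, it is already available. Otherwise take the parallel regions as the $X_i$, and the $n-2$ crossing regions that avoid $x$ and $y$ as the $Y_j$. Every cell of $\bigcup X_i\setminus\bigcup Y_j$ shares a crossing region with $x$ or $y$. So, under $x=y=d$, we can restore $d$ on these cells. ∎

**Corollary 4.3.**

*(a) If $M$ is a reducible subset of $F\in\{\mathit{Big},\mathit{Small}\}$, then $\mathrm{cost}_M(P)\le\mathrm{cost}_F(P)+4^NN^{O(1)}$ for every $P$.*

*(b) If $M$ is a reducible subset of Big and singles solve $P$, then $\mathrm{cost}_M(P)\le 2^nN^{O(1)}$.*

*(c) For every $c$ and $P$, $\ \mathrm{cost}_{\mathit{Big}\setminus c}(P)\le O(N^2)\,\mathrm{cost}_{\mathit{Big}}(P)+2^nN^{O(1)}$.*

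*Proof.* (a) Follow the reduction of $M$, applying Lemma 4.1 to each secured region and Lemma 4.2 at each use of the chute rule. This yields all pair and Hall states, after which any derivation in $F$ can be copied.

(b) A big constraint rejects its own pair and gap states, so Lemma 4.2 alone yields those of all regions. They justify every single.

(c) *Big* without the regions containing $c$ is reducible, so all pair states follow as in (b). Take a state rejected by the big constraint of such a region, and split it according to the values of the two cells of $c$. Each part lies in a pair state or is rejected by the weakened constraint. ∎

## 5 Easy Puzzles with a Hard Dead End

For a graph $G$, the formula $\mathrm{PM}(G)$ has a Boolean variable $y_e$ for each edge $e$. For each vertex it has the clause $\bigvee y_e$ over the incident edges, and the clauses $\neg y_e\vee\neg y_{e'}$ for every two of them. We need the following form of the lower bound of Itsykson et al. (2016), which is proved in Appendix II.

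**Lemma 5.1.** *For every large $m$ there is a bipartite graph $G$, with sides of sizes $m+1$ and $m$ and degrees between 1 and 10, such that resolution refutations of $\mathrm{PM}(G)$ have length $2^{\Omega(m)}$.*

### 5.1 Three Gadgets

Name the two sides of $G$ as $p_0,\dots,p_m$ and $h_1,\dots,h_m$, with $p_i$ never adjacent to $h_i$. Hall's theorem, applied to the bipartite complement, allows this. Add new elements $a_i,b_i$ for $0\le i\le m$, with indices modulo $m+1$. All of these are *items*. The $p_i$ and $a_i$ are *left* items, and the $h_i$ and $b_i$ are *right* items.

The *options* are the following cyclic sequences of items:

- $(p_i,h_j)$ for each edge of $G$;
- $T_i=(a_i,b_i)$ for $0\le i\le m$;
- $S_i=(b_i,p_i,h_i,a_{i+1})$ for $1\le i\le m$, and $S_0=(b_0,p_0,a_1)$.

Write $e(v)$ for the successor of item $v$ in option $e$. Two options share at most one item, and the $S_i$ partition the items. Successors alternate between left and right, with the one exception $S_0(p_0)=a_1$.

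A *gadget* has two families of *lines*, and each of its cells lies on one line of each family. The gadget $\Gamma_1$ has first family $V_e,W_v,J$ and second family $C_v,D_{ve},E_v$, where $v$ ranges over the items and $e$ over the options containing $v$. Its digits are the items $v$ and further symbols $v^*$ and $t_{ve}$.

The gadget is filled by letting every item *choose* an option containing it. For each $v\in e$ there are four cells:

| Cell | Value if $v$ chooses $e$ | Value otherwise |
|---|---|---|
| $(V_e,C_v)$ | $v^*$ | $e(v)$ |
| $(V_e,D_{ve})$ | $t_{ve}$ | $v^*$ |
| $(V_e,E_v)$ | $v$ | $t_{ve}$ |
| $(W_v,D_{ve})$ | $v^*$ | $t_{ve}$ |

Each item $v$ has two more cells. If it chooses $e$, then $(W_v,E_v)$ holds $t_{ve}$, and its *terminal* $(J,C_v)$ holds $e(v)$. We call $v$ the *owner* of all these cells.

Whatever the choices, the following lines hold the following digits, once each, with $e$ ranging over the options containing $v$:

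$$C_v:\ v^*\text{ and all }e(v);\qquad E_v:\ v\text{ and all }t_{ve};\qquad W_v:\ v^*\text{ and all }t_{ve}.$$

The line $D_{ve}$ always holds $v^*$ and $t_{ve}$. If $e$ is chosen by all of its items or by none, then $V_e$ holds the digits $v,v^*,t_{ve}$ for $v\in e$, once each.

There are two variants.

- In $\Gamma_2$, the line $J$ is split into a line $L$ with the terminals of the left items and a line $R$ with those of the right items.
- The gadget $\Gamma_3$ arises from $\Gamma_2$ by exchanging the roles of digits and first-family lines: "digit $d$ in cell $(X,Y)$" becomes "digit $X$ in cell $(d,Y)$". This is well defined for all choices, because each second-family line always holds the same distinct digits. The owner of a cell is still the item that indexes $Y$.

In the *solution*, every item chooses its $S_i$, and no line repeats a digit. The *digits of a line* are those it holds in the solution. The *list* of a cell consists of the digits common to its two lines.

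The digits of $J$ are all the items. Those of $L$ are the right items and $a_1$, and those of $R$ are the left items except $a_1$. Since two options share at most one item, the list of every cell of $\Gamma_1$ or $\Gamma_2$ consists exactly of the values given for it above, with one exception. In $\Gamma_2$, the list of the terminal of $b_1$ lacks $a_1$, and is just $\{p_1\}$.

In $\Gamma_2$, call that terminal $u$ and put $z=a_1$. In $\Gamma_3$, put $u=(a_1,C_{b_1})$ and $z=R$. In both cases $z$ is a digit of the second-family line of $u$, but not of its first-family line.

**Lemma 5.2.** *Starting from the lists, $\Gamma_1$ is solved by propagating `all_different` on $J$ and then using naked singles. The gadget $\Gamma_2$ is solved by naked singles, and $\Gamma_3$ by hidden singles.*

*Proof.* In $\Gamma_1$, the terminals of the $2m+1$ left items other than $p_0$ have their lists inside the $2m+1$ right items. So the terminal of $p_0$ must be $a_1$. In $\Gamma_2$, the terminal $u$ must be $p_1$. Either way the terminal of some $v\in S_i$ is filled, and this forces $(V_{S_i},C_v)$ to be $v^*$.

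The lists along a line $V_e$ are $\{e(v),v^*\}$, $\{v^*,t_{ve}\}$ and $\{t_{ve},v\}$ for $v\in e$. They form a cycle, so once one cell of the line is filled, naked singles fill the rest.

Suppose $V_{S_i}$ is filled. For each $v\in S_i$, the digit $v^*$ now stands in $C_v$. This fills $(V_e,C_v)$, and hence $V_e$, for every other option $e$ containing $v$. In particular it fills $V_{T_{i+1}}$.

Now take $v=b_{i+1}$, whose only options are $e=T_{i+1}$ and $S_{i+1}$. The cells $(W_v,D_{ve})$, $(W_v,E_v)$ and $(V_{S_{i+1}},E_v)$ become naked singles in this order, so $V_{S_{i+1}}$ is filled too. By induction all lines $V_e$ are filled. Each remaining cell is the last blank of its second-family line.

Finally, a naked single at $(X,Y)$ in $\Gamma_2$ is a hidden single for the digit $X$ in the line $Y$ of $\Gamma_3$. ∎

The dead end consists of the following fillings. A *decoy* $f$ lets each vertex of $G$ choose an incident edge, while $a_i$ and $b_i$ choose $T_i$. It *agrees at* $v$ if every option containing $v$ is chosen by all of its items or by none. Agreement at $a_i$ and $b_i$ is automatic.

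**Lemma 5.3.** *In each gadget, the filling given by a decoy $f$ differs from the solution and has these properties.*

*(D1) The value of a cell depends only on the choice of its owner.*

*(D2) Each value is in the list of its cell, except that in $\Gamma_2$ and $\Gamma_3$ the cell $u$ holds $z$.*

*(D3) Two cells of a line differ whenever $f$ agrees at both their owners.*

*Proof.* Only (D3) needs an argument beyond the description above, and only for terminals and for $\Gamma_3$.

Suppose $v$ and $v'$ choose $e$ and $e'$, and their terminals both hold the item $x$. By agreement, $x$ chooses both $e$ and $e'$. So $e=e'$, and $e(v)=e(v')$ gives $v=v'$.

In $\Gamma_3$, the cells $(d,Y)$ and $(d,Y')$ both hold $X$ exactly when the cells $(X,Y)$ and $(X,Y')$ of $\Gamma_2$ both hold $d$. These pairs have the same owners. Second-family lines never repeat a digit. ∎

### 5.2 Eight Layouts

We first place the gadgets on an unbounded board. It has as many bands and stacks as we like, each with as many rows or columns as we like. We use three operations.

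*Laying.* Give each line of one family its own row of band 0. Give each line of the other family its own stack, so that its cells lie in one box. They go in a single column of that box, unless we *spread* the line, in which case they go in distinct columns.

*Mirroring at a spread line.* Put that line on the main diagonal of box $(0,0)$, and give all other bands and stacks in use pairwise different positive indices. Then add the transpose of every other cell, with the same owner and values.

*Relaying a spread terminal.* Let $x$ be the terminal of $v$. A relay places a copy $x'$ of $x$ in another, prescribed, column of the same stack. Take a new digit $r$, and three new cells $c_e,c'_e,c''_e$ for each option $e$ containing $v$. If $v$ chooses $e$, they hold $r,e(v),r$ respectively. Otherwise they hold $e(v),r,e(v)$. The copy $x'$ holds the same value as $x$. All new cells are owned by $v$, and are placed in the stack of $x$ so that:

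- the cells $c_e$ lie in the column of $x$;
- each pair $c_e,c'_e$ lies in one row of a new band;
- each pair $c'_e,c''_e$ lies in a new column;
- $x'$ and all the $c''_e$ lie in one row of a new band.

Each of these four kinds of lines holds a fixed set of distinct digits, whatever $v$ chooses. Once $x$ is filled, naked singles fill the $c_e$, then the $c'_e$, then the $c''_e$, and finally $x'$.

Up to the symmetries of the board, a region is a row or a box. Likewise, the cells of a small constraint share only a row, only a box, or both a column and a box. We need a layout for each target.

| | Target | Gadget | Family in rows | Further operations |
|---|---|---|---|---|
| 1 | a row | $\Gamma_1$ | first | none |
| 2 | a box | $\Gamma_1$ | second | spread $J$; mirror at $J$ |
| 3 | pair, row only | $\Gamma_2$ | first | none |
| 4 | pair, box only | $\Gamma_2$ | second | spread $L,R$; relay all of $L$ into one new column; mirror at $R$ |
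| 5 | pair, column and box | $\Gamma_2$ | second | spread $L,R$; relay all of $L$ into one new column, and $R-u$ into the column of $u$ |
| 6 | pair, row only | $\Gamma_3$ | first | none |
| 7 | pair, box only | $\Gamma_3$ | second | spread the line $a_1$; mirror at it |
| 8 | pair, column and box | $\Gamma_3$ | second | none |

All cells so far are blanks. In layouts 3–8 we add one clue $w$, holding $z$. It shares with $u$ exactly the regions named in the target, and its other regions contain nothing else. The shared regions are those carrying the first-family line of $u$ or its relayed copy. Hence every region of $u$ contains $z$ exactly once in the solution, either in a blank or in $w$.

The blanks of any region form a line of the gadget, a line of a relay, a copy of $L$ or $R$, or the transpose of one of these. (In layout 5, $u$ serves as its own copy.) Define the list of a blank as the set of digits held, in the solution, by blanks in each of its three regions. Gadget cells keep their lists, a copy $x'$ has the list of $x$, and the other relay cells have lists $\{r,e(v)\}$.

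Consequently Lemmas 5.2 and 5.3 hold for the layouts, with regions in place of lines. To solve a layout, we solve the gadget, then the relays, and then repeat the deductions in the transposed part.

Each layout has $O(m)$ cells. Fix a sufficiently large absolute constant $K$. Call a chute or region *long* if it contains more than $K$ cells of the layout, and *short* otherwise. In layouts 1 and 2 the only long region is the one carrying $J$. Layouts 6–8 have no long region. In layouts 1–5:

- each digit occurs at most $K$ times in the solution;
- there are $O(1)$ long chutes and regions;
- a cell in a long row has a short column and a short stack;
- a cell in a long column has a short row and, apart from $u$ and $w$ in layout 5, a short band.

### 5.3 Fitting a Layout on the Board

Put $k=\lfloor n/8\rfloor$.

**Lemma 5.4.** *Suppose at most $N/2$ cells are filled, all within the top left $k\times k$ boxes, and no region repeats a digit. Then the filling extends to a valid grid.*

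*Proof.* Fill these $k^2$ boxes in turn. The current box has $t\ge N/2$ empty cells and $t$ missing digits. At most $2kn\le N/4$ of these digits are excluded from any one cell. Each of them stands in at most $k$ rows of the band and $k$ columns of the stack, and so is excluded from at most $2kn$ of the cells. The bipartite graph of permitted placements thus has minimum degree at least $t/2$, and so has a perfect matching.

It remains to apply Theorem 2 of Cameron, Hilton and Vaughan (2011): a filled top left rectangle made of whole boxes, with no digit repeated in a region, extends to a valid grid. ∎

A layout with $\Theta(N)$ cells uses too many rows or chutes for the real board, so some of them must be merged. The next lemma does this harmlessly.

**Lemma 5.5.** *There is $\varepsilon>0$ with the following property. Take $m=\lfloor\varepsilon N\rfloor$ in layouts 1–5, and $m=\lfloor\varepsilon n\rfloor$ in layouts 6–8. Then the solved layout embeds in a valid grid, with each region mapped into a region of the same kind. Erasing the images of the blanks gives a puzzle in which:*

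*(E1) the digits not excluded from a blank are exactly those of its list;*

*(E2) two blanks from different layout regions that are mapped into the same region never hold the same value, even under two different decoys.*

*In layouts 6–8, different regions are mapped into different regions.*

*Proof.* Give every band, stack, row and column of the layout a label in $\{1,\dots,k\}$. The four labels of a cell specify a box and a position within it. Rename the digits injectively. In layouts 6–8 there are at most $k$ cells, so the labels of each kind can be distinct, and Lemma 5.4 finishes the proof.

For layouts 1–5, join two cells if they share a solution digit or a short band, stack, row or column. This graph has bounded degree. Two cells are *near* if their distance is at most 3. A digit $d$ is *remote* from $x$ if neither $x$ nor a neighbour of $x$ holds it. If $d$ is not remote from $x$, then every cell holding $d$ is near $x$.

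Reserve private labels for the long bands, stacks, rows and columns, and for the rows of $u$ and $w$ in layout 5. Choose all other labels independently and uniformly from the remaining $k-O(1)$ values. The bad events are:

(I) two near cells lie in different bands, stacks, rows or columns, and these receive the same label;

(II) a digit $d$ remote from $x$ lands both in the row and in the column of $x$.

An event of type I has probability $O(1/k)$. For type II, fix cells $y,y'$ holding $d$, possibly equal. There are at most $K^2$ choices. We bound the probability that $y$ lands in the row of $x$ and $y'$ in its column.

- If the row and column of $x$ are short, this needs a coincidence of row labels and an independent coincidence of column labels.
- If the row of $x$ is long, then $y'$ lies in a different stack, and needs coincidences of both stack and column labels.
- If the column of $x$ is long, the symmetric argument applies, unless $x$ is $u$ or $w$ in layout 5. Then its row is short and has a private label, so the event is impossible.

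Thus an event of type II has probability $O(1/k^2)$.

Each event depends on $O(1)$ labels. Each random label affects $O(1)$ events of type I and $O(m)$ events of type II. So the events sharing a random label with any given event have total probability $O(1/k+m/k^2)$, which is below $1/4$ for small $\varepsilon$. The asymmetric Lovász local lemma, with each weight equal to twice the probability of its event, gives a labelling that avoids all bad events.

Two cells cannot now land in the same position, since this would be an event of type I if they are near, and of type II otherwise. Near cells share a region only if they did before. In particular no region repeats a digit, and Lemma 5.4 completes the grid.

A digit is not excluded from $x$ exactly when it belongs to blanks in all three regions of $x$. For a remote digit this fails both before and after the embedding. For any other digit nothing has changed, as all cells holding it are near $x$. This proves (E1).

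Every blank, including $u$, has a short row or column whose solution digits include all its decoy values. So two blanks with a common decoy value are near, which proves (E2). ∎

By (E1) and the last statement of the lemma, the deductions of Lemma 5.2 remain valid on the real board. Propagation in *Big* therefore solves all eight puzzles. Naked singles solve puzzles 3–5, and singles solve puzzles 6–8.

### 5.4 A Negative Lemma

Fix one of the eight puzzles. Call a constraint *local* if it is a conjunction of small constraints inside one region, and both of the following hold:

- it does not include the small constraint between $u$ and $w$ (in puzzles 3–8);
- it is a single small constraint, or no long region of the layout is mapped into its region.

**Lemma 5.6.** *In a model consisting of local constraints, every derivation of a state that contains all decoy fillings has length $2^{\Omega(m)}$.*

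*Proof.* For a state $Q$, let $Q^*$ be the set of decoys whose fillings, together with the clues, belong to $Q$. By (D1), $Q^*$ is empty or a product $\prod_v F(v)$ over the vertices of $G$, where $F(v)$ is a nonempty set of edges at $v$. In the latter case, let $\mathrm{cl}(Q)$ be the disjunction of the variables $y_e$ such that $e\notin F(v)$ for some end $v$ of $e$.

We derive these clauses from $\mathrm{PM}(G)$ with $O(1)$ resolution and weakening steps per state. Weakening can be eliminated without increasing the length, and the last clause is empty. So Lemma 5.1 will give the result. States with $Q^*=\emptyset$ are skipped. They include every single valid grid, since the puzzle has only one solution and no decoy gives it.

*Rule 1.* Let a local constraint reject $Q$. Divide the blanks in its scope into groups, according to which of the layout regions mapped into its region they come from. Each group has $O(1)$ cells.

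By (D2) and (E1), a decoy value can clash with a clue only at $u$. That clue must be $w$, because each region of $u$ has its $z$ in a blank or in $w$. The constraint permits this clash. By (E2), different groups never clash.

Suppose that for each group some decoy in $Q^*$ agrees at all its owners. Fill each group using its own decoy, and the rest of the board using any member of $Q^*$. By (D3), the result is a member of $Q$ that satisfies the constraint, a contradiction. Hence there is a set $X$ of $O(1)$ vertices such that no decoy in $Q^*$ agrees throughout $X$.

Let $X'$ consist of $X$ and its neighbours in $G$. The clauses of $\mathrm{PM}(G)$ at $X'$ imply the part of $\mathrm{cl}(Q)$ that concerns edges meeting $X'$. Indeed, a counterexample selects an edge of $F(v)$ at each $v\in X'$, and any extension of this selection to a member of $Q^*$ agrees throughout $X$. The implication involves $O(1)$ variables, so it has a derivation of length $O(1)$.

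*Rule 3.* Let $Q\subseteq Q_1\cup Q_2$, so that $Q^*\subseteq Q_1^*\cup Q_2^*$. If $Q^*$ lies in one of the two sets, weakening suffices.

Otherwise both are nonempty, with factors $F_1(v)$ and $F_2(v)$. There are vertices $v,v'$ with $F(v)\not\subseteq F_1(v)$ and $F(v')\not\subseteq F_2(v')$. Any two such vertices coincide, or some member of $Q^*$ would avoid both sets. It follows that $F(v)\subseteq F_1(v)\cup F_2(v)$, and that at every other vertex $F$ is contained in both $F_1$ and $F_2$.

So $\mathrm{cl}(Q_i)$ exceeds $\mathrm{cl}(Q)$ only by variables $y_e$ with $e\in F(v)\setminus F_i(v)$. For $i=1,2$ these are disjoint sets of edges at $v$. Resolving with the clauses $\neg y_e\vee\neg y_{e'}$ at $v$ removes them in $O(1)$ steps. ∎

## 6 Making Use of the Negative Lemma

In each proof below, we move the puzzle to the required position by permuting chutes, permuting rows or columns within chutes, and transposing. Each puzzle is solved by propagation in the relevant full model, and so has cost $O(N^3)$ there.

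**Theorem 6.1.** *If a proper subset $M$ of Big is Sudoku, then $\sigma(M)=2^{\Theta(N)}$. The lower bound holds even if all small constraints are added to $M$.*

*Proof.* The upper bound follows from Lemma 2.1 and Corollary 4.3(a). For the lower bound, take puzzle 1 or 2, with $J$ in a region whose big constraint is missing. All other big constraints and all small constraints are local. Apply Lemma 5.6 with $m=\Theta(N)$. ∎

**Theorem 6.2.** *If a proper subset $M$ of Small is Sudoku, then $\sigma(M)\ge 2^{\Omega(N)}$, as witnessed by a puzzle that naked singles solve. If $M$ is reducible, and in particular if it lacks just one constraint, then $\sigma(M)=2^{\Theta(N)}$.*

*Proof.* Take puzzle 3, 4 or 5, with $u$ and $w$ the cells of a missing constraint. Every constraint of $M$ is local, so Lemma 5.6 applies with $m=\Theta(N)$. The upper bound is Corollary 4.3(a). ∎

**Theorem 6.3.** *For every small constraint $c$, $\ \sigma(\mathit{Big}\setminus c)=2^{\Theta(\sqrt N)}$. The lower bound is witnessed by a puzzle that singles solve.*

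*Proof.* Take puzzle 6, 7 or 8, with $u$ and $w$ the cells of $c$. There are no long regions, so every constraint of the model is local. Apply Lemma 5.6 with $m=\Theta(n)$, and Corollary 4.3(c). ∎

**Corollary 6.4.** *If a proper subset $M$ of Big is Sudoku, then the largest cost in $M$ of a puzzle that singles solve is $2^{\Theta(\sqrt N)}$.*

*Proof.* Choose $c$ whose cells share only one region, and that one missing from $M$. Then $M\subseteq\mathit{Big}\setminus c$, so the puzzle of Theorem 6.3 gives the lower bound. The upper bound is Corollary 4.3(b). ∎

## 7 Discussion and Conclusion

Demoen and Garcia de la Banda classified the logically redundant sets of big constraints, and the question was later studied through matroids by Jeřábek, Huynh and others (see Schweer 2022). Our theorems mark a limit to such results. On large boards, no redundant set can be removed at polynomial worst-case cost. Moreover, up to the constant in the exponent, removing one big constraint is as bad as removing as many as possible.

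That entailed constraints can still help propagation is well known. Choi, Lee and Stuckey (2007) give conditions under which they do not, and so can be removed safely. Hnich, Smith and Walsh (2004) show exponential gaps in backtracking between `all_different` and its binary decomposition. Bessiere et al. (2010) show one between joint and separate propagation of two `all_different` constraints. Those separations choose the constraint problem freely and concern search trees. Here the network is that of Sudoku, the missing rule is prescribed, only the clues can be chosen, and learning is allowed.

The hardness of the dead end comes from Itsykson et al. (2016) and the width method of Ben-Sasson and Wigderson (2001). Encoding hard problems in partial Latin squares goes back to Colbourn (1984), and placing a Latin square along a band to Yato and Seta (2003). What the present construction adds is that a single prescribed rule switches the hardness off.

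The results have limits. They are asymptotic, and do not predict the factor observed on the $9\times9$ board. The upper bounds assert that short derivations exist, not that a given heuristic finds them. The lower bounds concern exhaustive search, such as checking uniqueness, and a solver that wants only one solution may guess well. Lemma 5.6 does, however, apply to the refutation of one wrong first guess, such as the decoy value of the terminal of $b_1$ in puzzles 1–5. Finally, we do not cover solvers that introduce variables or combine linear equations. The chute rule is a linear identity between digit counts, so solvers of the latter kind can recover it cheaply.

It would be interesting to know the constants in the exponents, and whether the upper bound of Theorem 6.2 holds without reducibility.

## Appendix I: Proof of Lemma 2.1

A reducible model is Sudoku because the chute rule is sound. For the converse, form a multigraph whose vertices are the chutes and one extra vertex. A box is an edge between its band and its stack. A row or column is an edge between its chute and the extra vertex. If the rule gets stuck, no chute meets exactly one unsecured edge, so the unsecured edges contain a cycle. We give an invalid grid that violates only regions on this cycle.

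If the cycle consists of two rows of a band, take a valid grid and exchange their entries in one column. Two columns are treated likewise.

Otherwise the cycle contains a box. Take the digits to be the pairs $(i,j)\in\mathbb Z_n^2$. In box $(b,s)$, place $(i,j)$ in row $i+\alpha_b(s)$ and column $j+\beta_s(b)$. This grid is valid for any permutations $\alpha_b,\beta_s$ of $\mathbb Z_n$.

In the boxes along the cycle, mark the digits $(0,0)$ and $(1,1)$ alternately. For a band $b$ with two marked cells, choose $\alpha_b$ so that they share a row. For a band with one marked cell, choose $\alpha_b$ so that it lies in the row on the cycle. Treat the stacks likewise. Replacing each marked digit by the other one gives the required grid. ∎

## Appendix II: Proof of Lemma 5.1

Take the union of ten independent random perfect matchings between two sets of size $m'=m+1$, and put $\gamma=1/(256e^9)$. The probability that some set of $s\le\gamma m$ vertices on one side has at most $8s$ neighbours is at most

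$$2\sum_{1\le s\le\gamma m}\binom{m'}{s}\binom{m'}{8s}\left(\frac{8s}{m'}\right)^{10s}\le 2\sum_{1\le s\le\gamma m}\left(\frac{64e^9s}{m'}\right)^s<1.$$

Fix an outcome with no such set. Every set of $s\le\gamma m$ vertices on one side meets at most $10s$ edges, so at least $6s$ vertices have exactly one neighbour in it. Merge parallel edges and delete one vertex to obtain $G$. Its degrees lie between 1 and 10. For every vertex set $X$ with $1\le|X|\le\gamma m$, at least $5|X|-1\ge4|X|$ vertices outside $X$ have exactly one neighbour in $X$.

For a clause $C$, let $\mu(C)$ be the least size of a set $X$ such that every matching covering $X$ satisfies $C$. The clauses of $\mathrm{PM}(G)$ have $\mu\le1$, and $\mu$ is subadditive under resolution.

Suppose that $1\le\mu(C)\le\gamma m$, with witness $X$. Let $x\notin X$ have exactly one neighbour $v$ in $X$. By minimality, some matching covers $X-v$ and falsifies $C$, and it must miss $v$. Remove its edge at $x$, if any, and add $vx$. The new matching covers $X$, and so satisfies $C$. Hence $C$ mentions an edge at $x$. As an edge has two ends, $C$ has at least $2\mu(C)$ literals.

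It follows that the empty clause has $\mu>\gamma m$. In any refutation, the first clause with $\mu>\gamma m/2$ has $\mu\le\gamma m$, and therefore more than $\gamma m$ literals.

Ben-Sasson and Wigderson (2001) prove that if a formula has $\nu$ variables and clauses of width at most $w_0$, and every refutation contains a clause of width at least $w_1\ge w_0$, then every refutation has length $\exp(\Omega((w_1-w_0)^2/\nu))$. Here $\nu\le10m$, $w_0=10$ and $w_1=\gamma m$, which gives $2^{\Omega(m)}$. ∎
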